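\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\SUM}{\mathrm{SUM}}

\title{IndexQuant: Exact Decoding of Quantized LLMs with Vanishing Weight Traffic and Vanishing Storage Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generating a token with a large language model (LLM) requires moving its weights out of memory. Quantization and dynamic precision switching reduce this traffic at the price of accuracy. We prove that, when only memory reads are counted, this price is asymptotically unnecessary. Our construction, IndexQuant, leaves a quantized $m\times n$ matrix $W$ unchanged and appends an index of relative size $\delta$. If $m$ is at least quasi-polynomial in $n$, it computes $Wx$ \emph{exactly}, for every quantized activation $x$, by reading $m\,n^{o(1)}/\delta$ bits. The traffic can thus be nearly the length of the output while the storage overhead tends to zero. We prove a lower bound that matches this tradeoff up to $n^{o(1)}$ for every $\delta$, and that holds even for decoders with large constant relative error. For square matrices at any fixed precision, the index size and the traffic are both at most $n^2/2^{(\log n)^{\Omega(1)}}$ bits. To our knowledge, earlier published methods for exact integer products save only polylogarithmic factors, even with polynomially more storage. The results are information-theoretic and do not give a practical kernel.
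\end{abstract}

\section{Introduction}

In autoregressive decoding, each weight matrix is multiplied by one activation vector per token. Each weight is fetched, used once and discarded, so the speed of generation is governed by the number of bits read from memory.

Post-training quantization lowers this number by storing fewer bits per weight \cite{gptq,awq}. Dynamic methods let the bit-width change during generation. PMPD lowers it according to a schedule \cite{pmpd}. FlexQuant \cite{flexquant}, the starting point of this paper, keeps each layer at several precisions and switches to a coarser copy when the entropy of the output distribution is low. Later methods choose the precision from the current activation \cite{mobi,grinqh}.

These methods all seek the same quantity: the least number of bits that a token has to read. Determining it raises three questions.
\textbf{(1)} How much must be read if the output may not change?
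\textbf{(2)} How much less is needed if some accuracy is given up?
\textbf{(3)} How do the answers depend on the extra storage?

Existing theory leaves a large gap. For an $m\times n$ matrix at fixed precision, lookup tables save polylogarithmic factors over the obvious $\Theta(mn)$ bits, and they need polynomially more storage to do so \cite{adkf,williams}. A linear scheme for a single row with vanishing storage overhead must read about half of the row \cite{liwootters}. Yet the known lower bounds for a whole matrix with a linear-size index are only about the length of the output \cite{ckl}.

We close this gap, up to a factor $n^{o(1)}$, for matrices with at least quasi-polynomially many rows. The lower bounds turn out to be the truth. Our contributions are as follows.

\begin{itemize}
\item \textbf{Exact Decoding at Nearly Output-Size Traffic.} For $m\ge\exp((\log n)^{C})$, an index of relative size $\delta$ allows exact products with $m\,n^{o(1)}/\delta$ bits of traffic (Theorem~\ref{thm:main}). The decoder is deterministic, and no assumption is made on the distribution of weights or activations.
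\item \textbf{A Matching Bandwidth Requirement.} With $b$-bit weights, every decoder with nontrivial accuracy reads $\Omega(m\min\{n,1/(\delta b)\})$ bits (Theorem~\ref{thm:lower}). In this regime, no precision-switching policy can beat exact decoding by more than a factor $n^{o(1)}$.
\item \textbf{Vanishing Traffic for Every Large Layer.} For square matrices, and for any matrix with both dimensions large, exact decoding needs $o(1)$ bits of traffic and $o(1)$ bits of extra storage per weight. The saving exceeds every power of the logarithm of the smaller dimension (Corollary~\ref{cor:square}).
\end{itemize}

\section{Background}

We write $[k]=\{1,\dots,k\}$, and $\log$ is to base two. Constants in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{Autoregressive LLM}

At each decoding step, the projections in the attention blocks, the feed-forward layers and the output head each compute a product $Wx$. The matrix $W$ is known in advance and may be preprocessed. The vector $x$ is not known until the preceding layer has finished. We study the traffic caused by these products.

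\subsection{Quantization}

Let $n,H\ge2$ be integers and put
\[
\omega=\lceil\log(4nH^2)\rceil .
\]
A \emph{word} is a string of $\omega$ bits. A \emph{checkpoint} stores each of $m$ rows in $L\le n\omega$ bits. A fixed dequantization map sends these $L$ bits to a row of $W$ in $\{-H,\dots,H\}^n$. Activations also lie in $\{-H,\dots,H\}^n$. Real scale factors per row or per token can be applied after the integer product.

For $b$-bit scalar quantization we have $L=nb$. The dequantization map is arbitrary, so fixed-point codebooks and row-wise vector quantizers are also covered.

\subsection{Two Standard Tools}

The first tool is the design of Nisan and Wigderson \cite{nw}.

\begin{lemma}\label{lem:design}
For integers $1\le\kappa<w$ there are $2^\kappa$ vectors in $\{0,1\}^{2w^2}$, each of Hamming weight $w$, whose pairwise inner products are at most $\kappa$.
\end{lemma}

\begin{proof}
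Choose a prime $q\in[w,2w]$ and a set $I\subseteq\F_q$ of size $w$. The polynomials of degree at most $\kappa$ have $q^{\kappa+1}\ge2^\kappa$ distinct graphs in $I\times\F_q$, and any two graphs share at most $\kappa$ points. Take their indicator vectors and pad with zeros.
\end{proof}

The second is Talagrand's inequality \cite{talagrand}. If $f$ is a convex $1$-Lipschitz function of independent random variables in $[-1,1]$, then
\begin{equation}\label{eq:tal}
\Pr\bigl[\,|f-\operatorname{med}f|\ge u\,\bigr]\le4e^{-u^2/16}\qquad(u\ge0).
\end{equation}
Integrating gives $\E(f-\operatorname{med}f)^2\le64$. Hence $\operatorname{med}f\ge(\E f^2)^{1/2}-8$ when $f\ge0$.

\section{Motivation}

\subsection{A Single Row Leaves Little Room}

Consider one real row of length $n$ and activations in $\{\pm1\}^n$. Suppose a linear scheme stores $\nu n$ numbers and reads $\lambda n$ of them, with $\lambda\le1/2$. Li and Wootters prove that, as $n\to\infty$, the binary entropy of $\lambda/\nu$ is at least $1/\nu$ \cite{liwootters}. So $\nu\to1$ forces $\lambda\to1/2$. A linear scheme can do substantially better only by coding across rows.

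\subsection{All Rows See the Same Activation}\label{sec:toy}

Suppose there are only $Q$ possible activations $x_1,\dots,x_Q$. Take $2^Q$ rows $W_y$, indexed by $y\in\{0,1\}^Q$, and store one extra number per row:
\[
I(y)=\sum_{a:\,y_a=0}\langle W_{y+e_a},x_a\rangle .
\]
Given $x_a$, read the half of the rows that have $y_a=0$. For such a $y$, every term of $I(y)$ is now known except $\langle W_{y+e_a},x_a\rangle$. The index therefore supplies the outputs of all the unread rows. This is the cancellation principle of coded caching \cite{man}, with activations in the role of users.

Since $Q$ is exponential in $n$, this example needs doubly exponentially many rows. Our main task is to bring that number down to quasi-polynomial. We view each output as a sum of $n$ table lookups and repeatedly merge $s$ lookups into three. Naive merging multiplies the length of an address by $s$. Our merging step lengthens it by only $O(\omega)$ bits, so it can be repeated until no long sum remains.

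\section{Methodology}

\subsection{Problem Definition}

A scheme with \emph{overhead} $\delta$ keeps the checkpoint unchanged and appends an index of at most $\delta mL$ bits, computed from the checkpoint. The decoder receives $x$, reads bits of the checkpoint and of the index, and returns a vector $\hat y$. It retains nothing between queries. Its \emph{traffic} is the worst-case number of bits read, including those of the index. Computation is free, as in the cell-probe model. The scheme is \emph{exact} if $\hat y=Wx$ for all checkpoints and all activations.

\begin{theorem}\label{thm:main}
There is an absolute constant $c\ge1$ with the following property. Let $1\le d\le\log n$ be an integer, let $0<\delta\le1$, and suppose that
\[
m\ge\exp\bigl((n^{1/d}\omega)^{c}\bigr).
\]
Then there is an exact deterministic scheme with overhead $\delta$ and traffic at most
\[
36\cdot3^d\cdot\frac{m\,\omega}{\delta}.
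\]
The locations that it reads depend only on $x$.
\end{theorem}

Two choices of $d$ matter when $H=n^{O(1)}$ and $n$ is large. With $d=\lceil\log n/\log\log n\rceil$, the theorem needs $\exp((\log n)^{O(1)})$ rows and gives traffic $m\,n^{O(1/\log\log n)}/\delta$. With $d$ a large constant, it needs $\exp(n^{\epsilon})$ rows and gives traffic $O_\epsilon(m\log n/\delta)$.

We first prove the converse. The remaining subsections prove Theorem~\ref{thm:main}.

\subsection{Bandwidth Requirement Analysis}

Let the entries of $W$ be independent and uniform on $\{\pm1,\pm3,\dots,\pm(2^b-1)\}$, each stored in its own $b$ bits. For $0<\eta\le1$, call a scheme \emph{$\eta$-accurate} if
\[
\E\|\hat y-Wx\|^2\le(1-\eta)\,\E\|Wx\|^2\qquad\text{for every }x\in\{0,\pm1\}^n .
\]
For small $\eta$, this asks only for a slight improvement on the answer $\hat y=0$. The decoder may be adaptive and may share randomness with the encoder.

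\begin{theorem}\label{thm:lower}
For each $\eta$ there is $c_\eta>0$ such that every $\eta$-accurate scheme with an index of $r\ge1$ bits has traffic
\[
T\ge c_\eta\,m\,\min\Bigl\{n,\;1+\frac{mn}{r}\Bigr\}.
\]
The bound $T\ge c_\eta m$ holds for every memory layout of any size, whether or not it contains the checkpoint.
\end{theorem}

\begin{proof}
Rescale the weights by $1/(2^b-1)$. They then lie in $[-1,1]$ and have variance $\sigma^2\ge1/3$. Let $n'\in(n/2,n]$ be a power of two. For $J\le n'$, let $x_1,\dots,x_J$ be distinct rows of a Hadamard matrix of order $n'$, padded with zeros. Put
\[
f=\Bigl(\frac1{n'}\sum_{j\le J}\|\hat y_j-Wx_j\|^2\Bigr)^{1/2},\qquad \mathcal V=\sigma^2Jm .
\]
Fix the shared randomness so that $\E f^2\le(1-\eta)\mathcal V$. Call the event $f^2\le(1-\eta/2)\mathcal V$ \emph{success}. By Markov's inequality it has probability at least $\eta/2$.

Now suppose instead that the vectors $\hat y_j$ are fixed, and that at most $\eta mn'/4$ entries of $W$ are fixed. The vectors $x_j/\sqrt{n'}$ are orthonormal, so $f$ is a convex $1$-Lipschitz function of the other entries. Their variance alone gives $\E f^2\ge(1-\eta/4)\mathcal V$. Since $\sqrt{1-\eta/4}-\sqrt{1-\eta/2}\ge\eta/8$, success requires $f\le\operatorname{med}f-\eta\sqrt{\mathcal V}/8+8$. By \eqref{eq:tal}, its probability is at most
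\begin{equation}\label{eq:small}
C_1\exp(-c_1\eta^2Jm)
\end{equation}
for absolute constants $C_1,c_1>0$. Choose $A=A(\eta)\ge1$ so that, for all $u\ge0$, the inequality $\eta/2\le2^uC_1\exp(-c_1\eta^2Jm)$ implies $Jm\le A(u+1)$.

First take $J=1$ and an arbitrary layout. The decoder has at most $2^T$ possible outputs, so a union bound in \eqref{eq:small} gives $m\le A(T+1)$. A decoder that reads nothing has $\E f^2\ge\mathcal V$, so $T\ge1$. Hence $T\ge m/(2A)$.

Next suppose that $J\le n'$ and $JT\le\eta mn'/4$. Fix any $r$-bit string in place of the index and run the decoder on all $J$ queries, stopping each after $T$ reads. Reveal a whole entry of $W$ whenever one of its bits is read. Given the transcript, the outputs are fixed and the unrevealed entries are still independent and uniform, so \eqref{eq:small} applies. A union bound over the $2^r$ strings gives $Jm\le A(r+1)$.

Finally, let $J=\lfloor A(r+1)/m\rfloor+1$. If $J\le n'$, the preceding paragraph forces
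\[
T>\frac{\eta mn'}{4J}=\Omega_\eta\bigl(\min\{mn,\,m^2n/r\}\bigr).
\]
If $J>n'$, then $r\ge mn/(4A)$, and so $m^2n/r\le4Am\le8A^2T$. In both cases the theorem follows, using $T\ge m/(2A)$.
\end{proof}

\subsection{Hashing with Confined Collisions}

To shorten addresses we hash them. Collisions are then unavoidable and numerous. The next lemma shows that, after suitable shifts, all collisions with a given address fall into one small set. Its essential feature is that $K\beta$ is only polylogarithmic.

\begin{lemma}\label{lem:hash}
Let $Q\ge2$, $0<\beta\le1/2$ and $\Lambda=\log(Q/\beta)$. There are integers $D\le\Lambda^{O(1)}$ and $K\le\Lambda^{O(1)}/\beta$ such that, with $Y=\F_2^D$, the following exist:
\begin{itemize}
\item vectors $g_a\in Y$ and sets $\Bad_a\subseteq Y$ with $|\Bad_a|\le\beta|Y|$, for $a\in[Q]$;
\item maps $h_y:[Q]\to[K]$, for $y\in Y$,
\end{itemize}
with the property that
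\begin{equation}\label{eq:confine}
a'\ne a\ \text{ and }\ h_y(a')=h_y(a)\quad\Longrightarrow\quad y+g_{a'}\in\Bad_a .
\end{equation}
\end{lemma}

\begin{proof}
The hash $h_y(a)$ will name the center of a Hamming sphere through $y+g_a$.

\emph{Parameters.} Let $\kappa=\lceil\log Q\rceil$ and $\lambda=1+1/\kappa$. For an integer $t\ge1$ put
\[
w=(2\kappa+1)t,\qquad D=2w^2,\qquad R=(D+1)^2(D+\kappa+3).
\]
Choose the least $t$ with $\lambda^t\ge15R/\beta$. Since $\lambda^\kappa\ge2$ and $R=O((\kappa t)^6)$, we have $t=O(\kappa\log(\kappa/\beta))$. Thus $D,R\le\Lambda^{O(1)}$. As $\lambda\le2$, we have $t>1$. Since $R$ increases with $t$, minimality gives $\lambda^t\le30R/\beta$. Take $g_1,\dots,g_Q$ from Lemma~\ref{lem:design}.

\emph{Three counts.} Write $|\xi|$ for the Hamming weight of $\xi\in Y$, and let
\[
\Delta_a(\xi)=|\xi+g_a|-|\xi|=\sum_{i\in\operatorname{supp}g_a}(-1)^{\xi_i}.
\]
Let $\mu$ be the product measure on $Y$ in which each bit equals $1$ with probability $p=\kappa/(2\kappa+1)$. Then $\mu(\xi)=\mu(0)\lambda^{-|\xi|}$.

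We have $\Delta_a(\xi)=t$ exactly when $\xi$ has $\kappa t=pw$ ones on the support of $g_a$. This is a mode of the binomial distribution, so it has probability at least $1/(w+1)$. Hence there is a radius $\nu$ for which the set
\[
G_a=\{\xi:|\xi|=\nu,\ \Delta_a(\xi)=t\}
\]
has $\mu(G_a)\ge(D+1)^{-2}$. By symmetry the same $\nu$ works for every $a$. Put $\mu_\nu=\mu(0)\lambda^{-\nu}$ and
\[
N_a=\{\xi:|\xi|=\nu,\ \Delta_a(\xi)\le2\kappa-t\}.
\]
Then
\begin{equation}\label{eq:counts}
|G_a|\ge\frac{1}{(D+1)^2\mu_\nu},\qquad
\#\{\xi:|\xi|=\nu+t\}\le\frac{\lambda^t}{\mu_\nu},\qquad
|N_a|\le\frac{e^2\lambda^{-t}}{\mu_\nu}.
\end{equation}
The last two bounds hold because $\mu$ has total mass one. For the last, every point of $N_a+g_a$ has mass at least $\mu_\nu\lambda^{t-2\kappa}$, and $\lambda^{2\kappa}\le e^2$.

\emph{The centers.} Form $Z\subseteq Y$ by including each point independently with probability $\min\{1,R\mu_\nu\}$. Consider three properties.
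\begin{enumerate}
\item[(i)] $Z$ meets $y+g_a+G_a$ for all $y$ and $a$. By \eqref{eq:counts}, this fails with probability at most $2^{D+\kappa}e^{-(D+\kappa+3)}\le e^{-3}$.
\item[(ii)] Each set $Z_y=\{z\in Z:|y+z|=\nu+t\}$ has at most $6R\lambda^t$ elements. Its expected size is at most $R\lambda^t$. By the Chernoff bound, this fails with probability at most $2^D2^{-6R\lambda^t}\le1/8$.
\item[(iii)] $|Z|\le2R\mu_\nu|Y|$. By Markov's inequality, this fails with probability at most $1/2$.
\end{enumerate}
These probabilities sum to less than one, so we may fix a set $Z$ with all three properties.

\emph{The hash functions.} By (i), choose $z(y,a)\in Z$ such that $\xi=y+g_a+z(y,a)$ lies in $G_a$. Then $|y+z(y,a)|=|\xi+g_a|=\nu+t$, so $z(y,a)\in Z_y$. Let $h_y(a)$ be its position in a fixed ordering of $Z_y$. By (ii), a range of size $K\le6R\lambda^t\le180R^2/\beta$ suffices.

Set $\Bad_a=Z+N_a$. By (iii) and \eqref{eq:counts}, its density is at most $2e^2R\lambda^{-t}\le\beta$.

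It remains to check \eqref{eq:confine}. Suppose $a'\ne a$ and $z(y,a')=z(y,a)=z$. Put $\xi=y+g_a+z\in G_a$ and $\xi'=y+g_{a'}+z\in G_{a'}$. Then $|\xi'|=\nu$ and $\xi'=(\xi+g_a)+g_{a'}$. We have $\Delta_a(\xi+g_a)=-t$, and adding $g_{a'}$ flips at most $\kappa$ bits on the support of $g_a$. Therefore $\Delta_a(\xi')\le2\kappa-t$. So $\xi'\in N_a$, and $y+g_{a'}=z+\xi'\in\Bad_a$.
\end{proof}

\subsection{Query-Independent Shift Removal}

If Lemma~\ref{lem:hash} is used directly, the answer to query $a$ comes out shifted by $g_a$. Different groups of columns receive different queries, so their answers could not be added before being unshifted. The next lemma removes the shift by a map that does not depend on $a$. It uses the linear-size induced matchings of Fischer et al.\ \cite{fischer}, in a periodic form.

From now on, $\F$ is any field of characteristic other than two.

\begin{lemma}\label{lem:shift}
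Let $Y=\F_2^D$ with $D\ge2$. There are a set $V$ with $\log|V|\le D^{O(1)}$, an integer $M=|Y||V|/3$, and linear maps
\[
\Phi:\F^M\to\F^{Y\times V},\qquad \Gamma:\F^{Y\times V}\to\F^M,\qquad E_g:\F^{Y\times V}\to\F^{Y\times V}\quad(g\in Y)
\]
such that, for every $g\in Y$:
\begin{enumerate}
\item[(a)] $(E_gf)(y,v)$ depends only on the values of $f$ on $\{y+g\}\times V$;
\item[(b)] $\Gamma E_g\Phi$ is the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:design} gives vectors $v_\theta\in\{0,1\}^{18D^2}$, one for each $\theta\in Y$, of weight $3D$ and with pairwise inner products at most $D$. Let $V=\Z_{6D}^{18D^2}$ and
\[
U_\theta=\{u\in V:\langle u,v_\theta\rangle\bmod 6D\in[0,2D)\}.
\]
The inner product is equidistributed modulo $6D$, so $|U_\theta|=|V|/3$. If $u\in U_\theta$ and $\theta'\ne\theta$, then $\langle u+v_\theta-v_{\theta'},v_\theta\rangle\bmod6D$ lies in $[2D,5D)$. Thus, for $u\in U_\theta$,
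\begin{equation}\label{eq:induced}
u+v_\theta-v_{\theta'}\in U_\theta\iff\theta'=\theta .
\end{equation}

Index the coordinates of $\F^M$ by the pairs $(\theta,u)$ with $u\in U_\theta$. With $\chi_\theta(y)=(-1)^{\langle\theta,y\rangle}$, define
\begin{align*}
(\Phi\psi)(y,v)&=\sum_{\theta:\,v\in U_\theta}\chi_\theta(y)\,\psi(\theta,v),\\
(E_gf)(y,v)&=\sum_{\theta'\in Y}\chi_{\theta'}(g)\,f(y+g,\,v-v_{\theta'}),\\
(\Gamma f)(\theta,u)&=2^{-D}\sum_{y\in Y}\chi_\theta(y)\,f(y,\,u+v_\theta).
\end{align*}
Property (a) is immediate. For (b), set $\psi(\theta,v)=0$ when $v\notin U_\theta$. Orthogonality of characters gives
\[
2^{-D}\sum_y\chi_\theta(y)\,(\Phi\psi)(y+g,v)=\chi_\theta(g)\,\psi(\theta,v),
\]
and therefore
\[
(\Gamma E_g\Phi\psi)(\theta,u)=\sum_{\theta'}\chi_{\theta'}(g)\chi_\theta(g)\,\psi(\theta,\,u+v_\theta-v_{\theta'}).
\]
By \eqref{eq:induced}, only the term $\theta'=\theta$ remains, and it equals $\psi(\theta,u)$.
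\end{proof}

\subsection{Recursive Lookup Merging}

The two lemmas combine into the central step of the construction. A family of $Q$ linear queries in dimension $k$ can be answered by three lookups per row, up to a residual of low rank. Each lookup has about $k/\epsilon$ possible addresses, where a plain table would have $Q$.

\begin{lemma}\label{lem:merge}
Let $Q\ge2$, $x_1,\dots,x_Q\in\F^k$, $0<\epsilon\le1/2$ and $\Lambda=\log(Qk/\epsilon)$. There are integers $M\ge2$ and $K$, with
\[
\log M\le\Lambda^{O(1)},\qquad K\le(k/\epsilon)\,\Lambda^{O(1)},
\]
a matrix $\Gamma\in\F^{M\times3M}$, maps $h_q:[Q]\to[K]$, and linear functionals $\alpha_{q,j}$ on $\F^{M\times k}$ (for $q\in[3M]$, $j\in[K]$) with the following property. For every $a\in[Q]$ and $X\in\F^{M\times k}$,
\begin{equation}\label{eq:merge}
Xx_a=\Gamma\cdot\bigl(\alpha_{q,h_q(a)}(X)\bigr)_{q\in[3M]}+\Res_a(X),
\end{equation}
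where $\Res_a:\F^{M\times k}\to\F^M$ is a linear map of rank at most $\epsilon M$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hash} with $\beta=\epsilon/(3k)$, and then Lemma~\ref{lem:shift} with the same $Y$. Identify $[3M]$ with $Y\times V$. For $q=(y,v)$, let $h_q=h_y$ and
\[
\alpha_{q,j}(X)=\sum_{a':\,h_y(a')=j}\bigl(E_{g_{a'}}\Phi Xx_{a'}\bigr)(y,v).
\]
Take $j=h_y(a)$. The terms with $a'=a$ form the vector $E_{g_a}\Phi Xx_a$, which $\Gamma$ maps to $Xx_a$ by Lemma~\ref{lem:shift}(b).

By Lemma~\ref{lem:shift}(a) and \eqref{eq:confine}, every other term depends only on the rows of the matrix $\Phi X$ indexed by $\Bad_a\times V$. These rows have at most $\beta|Y||V|k=\epsilon M$ entries in total. The map $\Res_a$ defined by \eqref{eq:merge} factors linearly through those entries, so its rank is at most $\epsilon M$.
\end{proof}

To iterate this lemma, we define the problem $\SUM(N,K)$. A \emph{row} is a list of tables $f_1,\dots,f_N:[K]\to\F$. A \emph{query} is a tuple $(u_1,\dots,u_N)\in[K]^N$, and the answer of the row is $\sum_if_i(u_i)$.

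An \emph{$(M,\sigma,\tau)$-structure} is a list of at most $\sigma M$ \emph{cells}, each a fixed $\F$-valued linear function of $M$ rows. For every query there must be a set of at most $\tau M$ cells, depending only on the query, whose values determine the answers of all $M$ rows.

\begin{lemma}\label{lem:rec}
For every integer $1\le d\le\log n$, the problem $\SUM(n,2H+1)$ has an $(M,\sigma,\tau)$-structure with $M\ge2$,
\[
\tau\le2\cdot3^d,\qquad \log M,\ \log\sigma\le(n^{1/d}\omega)^{O(1)}.
\]
\end{lemma}

\begin{proof}
Let $s=\lceil n^{1/d}\rceil$ and $\epsilon=n^{-2}$. Then $2\le s\le n$ and $n\le s^d\le2^dn\le n^2$. Pad each row with zero tables so that it has $s^d$ tables.

\emph{Address lengths.} Put $K_0=2H+1$. For $0\le i<d$, apply Lemma~\ref{lem:merge} with $Q=K_i^s$ and $k=sK_i$. The vector $x_a$ for $a=(u_1,\dots,u_s)$ is the concatenation of the unit vectors $e_{u_1},\dots,e_{u_s}\in\F^{K_i}$. Denote the resulting parameters by $\Lambda_i$, $M_i$ and $K_{i+1}$.

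We claim that $\log K_i\le C(i+1)\omega$ for a large absolute constant $C$. This holds for $i=0$. If it holds for some $i<d\le\omega$, then $\Lambda_i\le(s+1)\log K_i+3\log n\le6Cs\omega^2$. Therefore
\[
\log K_{i+1}\le\log K_i+3\log n+O\bigl(\log(6Cs\omega^2)\bigr)\le\log K_i+C\omega ,
\]
where the last step uses $\log s\le\omega$ and holds once $C$ is large enough. This proves the claim. It follows that $\Lambda_i=O(s\omega^2)$ and $\log M_i\le(s\omega)^{O(1)}$.

\emph{The recursion.} The problem $\SUM(1,K_d)$ has a $(1,K_d,1)$-structure, which stores the table. Let $0\le i<d$ and $N=s^{d-i}$, and suppose that $\SUM(N/s,K_{i+1})$ has an $(M',\sigma',\tau')$-structure. We construct an
\[
(M_iM',\ 3\sigma'+K_i^s,\ 3\tau'+1)\text{-structure}
\]
for $\SUM(N,K_i)$.

Divide the rows into $M'$ batches of $M_i$ rows, and divide the tables into $N/s$ groups of $s$ tables. Batch $\ell$ and group $p$ form a matrix $X_{\ell,p}\in\F^{M_i\times sK_i}$. A query gives each group an element $a_p\in[K_i]^s$. Because $\Gamma$ does not depend on the query, \eqref{eq:merge} expresses the answers of batch $\ell$ as
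\begin{equation}\label{eq:step}
\sum_pX_{\ell,p}\,x_{a_p}
=\Gamma\cdot\Bigl(\sum_p\alpha_{q,h_q(a_p)}(X_{\ell,p})\Bigr)_{q\in[3M_i]}
+\sum_p\Res_{a_p}(X_{\ell,p}).
\end{equation}

Fix $q$. The inner sum is an instance of $\SUM(N/s,K_{i+1})$ with $M'$ rows. Row $\ell$ has the tables $j\mapsto\alpha_{q,j}(X_{\ell,p})$, and the query $(h_q(a_p))_p$ is the same for every $\ell$. We use one copy of the given structure for each $q$. Together these copies have at most $3\sigma'M_iM'$ cells, of which a query uses at most $3\tau'M_iM'$.

For each triple $(\ell,p,a)$, we add at most $\epsilon M_i$ cells. They hold the coordinates of $\Res_a(X_{\ell,p})$ in a fixed basis of the image of $\Res_a$. Since $\epsilon N\le1$, this adds at most $K_i^sM_iM'$ cells, of which a query uses at most $M_iM'$. By \eqref{eq:step}, the cells used determine all the answers.

After $d$ steps we have $\tau=(3^{d+1}-1)/2$, $M=\prod_iM_i$ and $\sigma\le3^{d+1}\max_iK_i^s$. The stated bounds follow, since $s\le2n^{1/d}$ and $d\le\omega$.
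\end{proof}

\subsection{Storage Reduction}

The structure of Lemma~\ref{lem:rec} uses few cells per query, but it has far too many cells to store. We therefore recover each cell on demand from the checkpoint and a small index. The next lemma is a more economical version of the example in Section~\ref{sec:toy}. It applies the known connection between induced matchings and coded caching \cite{std} to a product of graphs of the type in \cite{fischer,gkk}.

\begin{lemma}\label{lem:cache}
Let $S\ge2$ and $B\ge1$ be integers, and let $F_1,\dots,F_S$ be arbitrary $\F$-valued functions of a data item. There is an integer $M$, with $\log M\le(2B\log S)^{O(1)}$, such that any $M$ items have an index of $2^BM$ field elements with the following property. For each $a\in[S]$, the values of $F_a$ on all $M$ items are determined by at most $M$ index elements and at most $2^{1-B}M$ items. Their locations depend only on $a$.
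\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:design} with $\kappa=\lceil\log S\rceil$ and $w=2\kappa B$ to obtain $g_1,\dots,g_S\in\{0,1\}^D$, where $D=2w^2$. Label the items $z_y$ by tuples $y=(y_1,\dots,y_B)$ with $y_i\in\Z_{2w}^D$, so that $M=(2w)^{DB}$. For $\pi\in\{0,1\}^B$, write $\pi g=(\pi_1g,\dots,\pi_Bg)$. The index consists of the elements
\[
I(y,\pi)=\sum_{a'\in[S]}F_{a'}\bigl(z_{y-\pi g_{a'}}\bigr).
\]

Fix $a$ and let $\phi(u)=\langle u,g_a\rangle\in\Z_{2w}$. Read every item $z_y$ such that $\phi(y_i)\in\{-\kappa,\dots,w-1\}$ for all $i$. The fraction of items read is
\[
\Bigl(\frac{w+\kappa}{2w}\Bigr)^{B}=2^{-B}\Bigl(1+\frac1{2B}\Bigr)^{B}\le2^{1-B}.
\]

Now let $y$ be any label. Since $\phi(g_a)=w$, there is a $\pi$ for which $y'=y+\pi g_a$ satisfies $\phi(y_i')\in\{0,\dots,w-1\}$ for all $i$. Read $I(y',\pi)$. Its term with $a'=a$ is $F_a(z_y)$. For $a'\ne a$ we have $\phi(g_{a'})\in\{0,\dots,\kappa\}$, so the item $z_{y'-\pi g_{a'}}$ has been read. Subtracting these terms leaves $F_a(z_y)$.
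\end{proof}

\subsection{IndexQuant Implementation}

Algorithm~\ref{alg:main} summarizes the decoder. It remains to choose the parameters and count the bits read.

\begin{algorithm}[t]
\caption{IndexQuant decoding for one block of $M_1M_2$ rows}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} activation $x$
\STATE {\bfseries Output:} the entries of $Wx$ in this block
\STATE From $x$, list the at most $\tau M_1$ cells that Lemma~\ref{lem:rec} uses.
\FOR{each listed cell $F_a$}
\STATE Read the tiles and index words that Lemma~\ref{lem:cache} assigns to $a$.
\STATE Recover the value of $F_a$ on all $M_2$ tiles.
\ENDFOR
\STATE In each tile, apply \eqref{eq:step} at levels $d-1,\dots,0$.
\STATE Lift the results from $\F_P$ to $\{-nH^2,\dots,nH^2\}$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=\delta L/(2\omega)$, so that $\rho\le n$. If $\rho<1$, we read the whole checkpoint, which has $mL<2m\omega/\delta$ bits. Assume now that $\rho\ge1$.

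Choose a prime $P$ with $2nH^2<P<4nH^2$ and work over $\F=\F_P$. A field element fits in one word. The entries of $Wx$ have absolute value at most $nH^2$, so their residues determine them. Row $y$ of $W$ becomes a row of $\SUM(n,2H+1)$ through the tables $u\mapsto W_{yi}\,u$ on $\{-H,\dots,H\}$.

Take an $(M_1,\sigma,\tau)$-structure from Lemma~\ref{lem:rec}, and call $M_1$ consecutive rows of the checkpoint a \emph{tile}. The cells of the structure are $S\le\sigma M_1$ functions of a tile. Apply Lemma~\ref{lem:cache} to these functions, with tiles as items and
\[
B=\lfloor\log(\rho M_1)\rfloor\ge1 .
\]
Let $M_2$ be the resulting number of items. Both $B$ and $\log S$ are at most $(n^{1/d}\omega)^{O(1)}$, and hence so is $\log(M_1M_2)$. For a large enough absolute constant $c$, the hypothesis therefore gives $M_1M_2\le m$.

Append zero rows, which need not be stored, until the number of rows $m'\le2m$ is a multiple of $M_1M_2$. Treat each block of $M_1M_2$ rows separately. Algorithm~\ref{alg:main} is then correct by Lemmas~\ref{lem:rec} and~\ref{lem:cache}, and its reads depend only on $x$.

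\emph{Storage.} The index has $2^B\le\rho M_1$ words per tile. Its total size is at most $\rho m'\omega\le\delta mL$ bits.

\emph{Traffic.} A query needs at most $\tau M_1$ cells. Each cell costs one index word per tile, for a total of at most $\tau m'\le4\cdot3^dm$ words. Each cell also costs at most a fraction $2^{1-B}\le4/(\rho M_1)$ of the rows, for a total of at most $4\tau m'/\rho\le16\cdot3^dm/\rho$ rows. The traffic is therefore at most
\[
4\cdot3^dm\omega+\frac{16\cdot3^dmL}{\rho}
=3^dm\omega\Bigl(4+\frac{32}{\delta}\Bigr)
\le36\cdot3^d\,\frac{m\omega}{\delta}.\qedhere
\]
\end{proof}

\section{Evaluation}

\subsection{Setup}

Our evaluation is analytical. We use $b$-bit scalar weights, so $L=nb$, and we take $H\ge2^b$. Table~\ref{tab:compare} compares the bounds when $b$ and $H$ are fixed.

\begin{table}[t]
\centering\small
\caption{Extra storage and traffic, in bits, for one $m\times n$ layer at fixed precision. Here $N=\min\{m,n\}$ and $1/n\le\delta\le1$.}
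\label{tab:compare}
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Shape & Extra storage & Traffic & Output\\
\midrule
Static quantization & any & $0$ & $\Theta(mn)$ & exact\\
Precision switching \cite{pmpd,flexquant} & any & $O(mn)$ & $\Theta(mn)$ & lossy\\
Lookup tables \cite{adkf,williams} & any & $mn^{1+\epsilon}$ & $mn/\operatorname{polylog}n$ & exact\\
\midrule
Corollary~\ref{cor:square} & $N$ large & $mn/2^{(\log N)^{\gamma}}$ & $mn/2^{(\log N)^{\gamma}}$ & exact\\
Theorem~\ref{thm:main} & $m\ge\exp((\log n)^C)$ & $\delta bmn$ & $m\,n^{o(1)}/\delta$ & exact\\
Theorem~\ref{thm:main} & $m\ge\exp(n^\epsilon)$ & $\delta bmn$ & $O_\epsilon(m\log n/\delta)$ & exact\\
\midrule
Theorem~\ref{thm:lower} (lower bound) & any & $\delta bmn$ & $\Omega_\eta(m/\delta)$ & even lossy\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results}

\textbf{The Optimal Tradeoff.} For tall matrices the two theorems meet.

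\begin{corollary}\label{cor:tall}
There is an absolute constant $C$ with the following property. Fix $\eta\in(0,1]$, and let $n\to\infty$ with $H=n^{O(1)}$ and $m\ge\exp((\log n)^C)$. Uniformly in $0<\delta\le1$, the least traffic of an exact scheme with overhead $\delta$ is
\[
m\cdot\min\{n,1/\delta\}\cdot n^{\pm o(1)}.
\]
The same formula gives the least traffic of an $\eta$-accurate scheme with overhead $\delta$.
\end{corollary}

\begin{proof}
Take $d=\lceil\log n/\log\log n\rceil$ and $C=3c$. For large $n$ we have $n^{1/d}\omega\le(\log n)^3$ and $3^d\omega=n^{o(1)}$. For the upper bound, use the better of Theorem~\ref{thm:main} and reading the whole checkpoint. For the lower bound, apply Theorem~\ref{thm:lower} with $r=\max\{1,\lfloor\delta bmn\rfloor\}$ and note that $b=O(\log n)$. Every exact scheme is $\eta$-accurate, so both bounds apply to both quantities.
\end{proof}

For example, $\delta=1/\log n$ gives exact products with traffic $m\,n^{o(1)}$. By Theorem~\ref{thm:lower}, a decoder still reads $\Omega(m)$ bits if it may keep any number of copies at any precisions and may incur $99\%$ relative squared error. Unlimited storage and reduced precision together therefore gain at most a factor $n^{o(1)}$.

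\medskip\noindent\textbf{Square Layers.} A matrix of any shape can be cut into tall strips.

\begin{corollary}\label{cor:square}
There is an absolute constant $\gamma>0$ with the following property. Fix $b$ and $H$, and let $N=\min\{m,n\}$ be sufficiently large. Then there is an exact deterministic scheme whose index size and traffic are both at most $mn/2^{(\log N)^{\gamma}}$ bits.
\end{corollary}

\begin{proof}
Let $C=3c$ and $k=\lfloor2^{(\ln N)^{1/C}}\rfloor$. Then $k\le n$ and $m\ge\exp((\log k)^C)$. Cut $W$ into at most $2n/k$ strips of $k$ columns, padding the last strip with columns whose activations are zero. Apply Theorem~\ref{thm:main} to each strip, with $d=\lceil\log k/\log\log k\rceil$ and $\delta=k^{-1/2}$, and add the outputs. The index has at most $2bmn\,k^{-1/2}$ bits, and the traffic is at most $(2n/k)\,m\,k^{1/2+o(1)}$. Any fixed $\gamma<1/C$ works.
\end{proof}

Reducing the output modulo two gives the same bounds for matrix--vector products over $\F_2$.

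\medskip\noindent\textbf{Whole Models.} Consider a quantized model at fixed precision whose linear layers compute integer products, and suppose that the dimensions of these layers tend to infinity. Apply Corollary~\ref{cor:square} to each layer. Every product is unchanged, so the logits and the distribution of generated text are unchanged. The stored model grows by a factor $1+o(1)$, and the linear layers read $o(1)$ bits per weight per token.

\section{Related Works}

\textbf{Weight Quantization.} GPTQ \cite{gptq} and AWQ \cite{awq} reduce the size of the checkpoint. Ordentlich and Polyanskiy \cite{op} study the optimal tradeoff between stored bits and distortion for matrix products. Any-Precision LLM \cite{anyprec} nests several precisions in one representation, and \cite{pmpd,flexquant,mobi,grinqh} choose a precision at run time. Our results separate bits read from bits stored, and Theorem~\ref{thm:main} applies on top of any row-wise quantizer.

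\medskip\noindent\textbf{Matrix--Vector Data Structures.} The Four Russians method \cite{adkf} and Williams's algorithm \cite{williams} save polylogarithmic factors. Larsen and Williams \cite{lw} and Chakraborty, Kamma and Larsen \cite{ckl} obtain polynomial savings in probes over the Boolean semiring. Their methods use the fact that one witness determines an OR, and they do not compute integer sums. The latter paper also proves $tr=\Omega(n^3/\log n)$ for $n\times n$ matrices over $\F_2$, with $t$ probes and an index of $n\le r\le n^2/4$ bits. Theorem~\ref{thm:lower} adapts its many-query argument to approximate answers. Alman and Vassilevska Williams \cite{avw} recently obtained polynomial savings in time for thin integer products, when the query vector is a column of a second matrix given during preprocessing. Our queries range over all $(2H+1)^n$ activations. Ramkumar, Raviv and Tamo \cite{rrt} and Li and Wootters \cite{liwootters} study storage against access for quantized queries to a single row. Lemmas~\ref{lem:rec} and~\ref{lem:cache} give linear schemes over $\mathbb R$ as well, so those single-row lower bounds do not extend to rows coded jointly.

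\medskip\noindent\textbf{Coding Across Rows.} Cancelling unwanted terms with side information is the basis of coded caching \cite{man} and of low-access repair codes \cite{zigzag}, which suggested our approach. The link between coded caching and induced matchings is developed in \cite{std}. The matchings behind Lemmas~\ref{lem:shift} and~\ref{lem:cache} come from \cite{fischer,gkk}. Removing unwanted terms of a tensor by a combinatorial restriction is familiar from fast matrix multiplication \cite{cw}, and the choice of centers in Lemma~\ref{lem:hash} is a standard random covering. To our knowledge, the new ingredients are the confinement property \eqref{eq:confine}, the query-independent removal of shifts, and the merging recursion that they make possible.

\section{Conclusion}

We have determined, up to a factor $n^{o(1)}$, how many bits must be read to apply a tall quantized matrix at every storage overhead $\delta\le1$. The answer is $m\min\{n,1/\delta\}$, for exact and for very inaccurate decoders alike. For all large layers at fixed precision, a vanishing amount of extra storage makes the traffic per weight vanish. The accuracy given up by precision switching is therefore not forced by memory bandwidth alone. Any lower bound that explains it must also use limits on computation, on working memory or on layer size.

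\section*{Limitations}

The theorems count memory reads only. Our decoder performs more arithmetic than a direct product and needs scratch space for a block of rows. The exponent $c$ has not been optimized, and the savings begin far beyond the dimensions of current models. The centers in Lemma~\ref{lem:hash} are obtained by the probabilistic method. They do not depend on $W$ and can be found by exhaustive search. Traffic from the KV cache is not treated.

Optimality is proved only for matrices with at least quasi-polynomially many rows. The dependence of the lower bound on $\delta$ assumes that the checkpoint is kept unchanged. For $n\times n$ matrices with linear storage, the optimal traffic remains open between $\Omega(n)$ and $n^2/2^{(\log n)^{\gamma}}$.

\end{document}
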